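# Phylogenetic Reconstruction with Unbalanced Insertions and Deletions, and the Exact Threshold for Short Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reconstruction of a complete $d$-ary phylogeny ($d\ge2$ fixed) with $n$ leaves from unaligned binary sequences. Each edge has its own substitution, insertion and deletion probabilities $p_s,p_i,p_d$, and we put $\rho=(1-2p_s)(1-p_d)/\sqrt{1+p_i-p_d}$. Suppose that $d\rho^2-1$ and $p_s$ are at least a positive constant on every edge. We give an efficient algorithm which needs neither a balance between insertions and deletions nor discretized edge lengths. Expected length $O(\log^4n)$ at every node suffices. If $p_i-p_d$ is at least a positive constant on every edge, a root sequence of *constant* length gives success probability $0.99$, for every $n$.

Conversely, for any constant parameters with $p_i,p_d<1$ and $d\rho^2<1$, every method needs leaves of expected length $n^{\Omega(1)}$. The proofs rest on two tools:

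1. A way to learn linear ancestral estimators from a constant number of samples at most levels, analyzed by hypercontractivity.
2. An entropy contraction inequality for the insertion–deletion channel with hidden alignment.

## 1 Introduction

In phylogenetic reconstruction we observe one sequence for each living species and want the tree that produced them. Insertions and deletions (*indels*) hide which sites correspond to each other, and they let the sequences grow or shrink along the tree. We ask how long the sequences must be when both effects are present.

We use the model of Andoni, Braverman and Hassidim [ABH10]. The tree is a complete $d$-ary tree of depth $D\ge1$, with $n=d^D$ labelled leaves. The root holds a uniform string in $\{\pm1\}^k$. On the edge entering a node $v$, each site of the parent undergoes the following three mutations, all independently:

1. Its letter is flipped with probability $p_s(v)\le1/2$.
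2. It is deleted with probability $p_d(v)<1$.
3. A new site with a uniform letter is inserted to its right with probability $p_i(v)$.

The edge parameters are unknown, and the task is to recover the tree from the strings at the leaves. Write
$$\theta_v=1-2p_s(v),\quad s_v=1-p_d(v),\quad m_v=s_v+p_i(v),\quad p_v=p_i(v)+p_d(v),\quad \rho_v=\frac{\theta_vs_v}{\sqrt{m_v}}.$$
Let $|v|$ be the depth of $v$, and write $w\preceq v$ if $w$ lies on the path from the root to $v$. The expected length of the string at $v$ is $\mu_v=k\prod_{\mathrm{root}\ne w\preceq v}m_w$.

### 1.1 Related Work

Without indels, $O(\log n)$ sites suffice when $d\theta^2>1$, the Kesten–Stigum condition, and polynomially many are needed when $d\theta^2<1$ [Mos03, Mos04, DMR06].

With indels, Daskalakis and Roch [DR13] obtained polynomial sequence length by comparing sums of letters over blocks. The main theorem of [ABH10] gives $k=O(\log^2n)$. It requires a large degree, indel probabilities $O(1/\log^2n)$, and $p_s\le\frac12-C\sqrt{(\log d)/d}$. That paper also treats binary trees with small substitution probabilities.

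The strongest published result we know is by Ganesh and Zhang [GZ19], who introduced the edge length $-\log\rho$. For binary trees with $2\rho^2>1$ they allow constant indel probabilities and use $k=\log^\kappa n$, for a sufficiently large constant $\kappa$. Their work leaves three issues open.

1. They require $|p_i-p_d|=O(\log\log n/D)$ on every edge, so constant insertion and deletion probabilities must be equal.
2. All edge lengths must be integer multiples of a common unit.
3. Their threshold is optimal in the sense that it cannot be improved for the model without indels. This does not say whether it is the true threshold at a given positive indel rate.

We address all three for complete trees. The result of [GZ19] also covers unbalanced trees of polylogarithmic depth and edges of inverse polylogarithmic length, which we do not treat.

Our algorithm combines the level-by-level scheme of [Mos04], the block sums of [DR13, GZ19], and linear estimators with learned weights. Such estimators were developed for aligned data by Mossel, Roch and Sly [MRS13], who spend $\Theta(\log n)$ fresh samples on every level. Our error analysis borrows from [ABH10] the principle that one faulty descendant can be tolerated.

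### 1.2 Our Results

Fix $d\ge2$ and $\eta\in(0,1)$. The algorithmic results assume that every edge satisfies
$$\theta_v\le1-\eta,\qquad d\rho_v^2\ge1+\eta. \tag{1}$$
The first inequality is the lower bound on the substitution probability which is also assumed in [ABH10].

**Theorem 1.1** *There is $c=c(d,\eta)>0$ with the following property. Let $\lambda\ge1$ and $t_j=\lambda+j^2/\lambda$. Suppose that (1) holds, and that every node $v$ satisfies*
$$\frac{t_{|v|}^2}{\mu_v}+\sum_{\mathrm{root}\ne w\preceq v}\frac{p_w\,t_{|w|}^3}{\mu_w}\le c. \tag{2}$$
*Then an algorithm which is given $d,\eta,\lambda$ and the leaf strings outputs the tree with probability at least $1-e^{-\lambda}$. It uses a number of arithmetic operations polynomial in $\lambda$ and the input size.*

**Corollary 1.2** *Assume (1).*

*(a) If $p_i(v)-p_d(v)\ge\eta$ on every edge, then $k\ge C(d,\eta)\log^3(1/\delta)$ gives success probability $1-\delta$, for all $n$ and all $\delta\le1/e$.*

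*For every $K\ge2$, each of the following gives success probability $1-n^{-K}$, with $C=C(d,\eta,K)$.*

*(b) $\mu_v\ge C\log^4n$ at every node.*

*(c) $p_d(v)-p_i(v)\ge\eta$ on every edge, and $\mu_\ell\ge C\log^3n$ at every leaf.*

*(d) All insertion and deletion probabilities are at most $p<1$, and $k\ge C(1-p)^{-D}\big(\log^2n+\min(1,pD)\log^3n\big)$.*

**Proof:** For (a), take $\lambda=\log(1/\delta)$ and use $t_j\le\lambda(1+j^2)$ and $\mu_v\ge k(1+\eta)^{|v|}$. For the other parts take $\lambda=K\log n$, so that $t_j=O(\log n)$ for $j\le D$. The sum in (2) has at most $D$ terms, which gives (b). In (c) it is bounded by a geometric series. In (d) use $\sum_{j=1}^Dp(1-p)^{-j}=(1-p)^{-D}-1\le(1-p)^{-D}\min(1,pD)$. ∎

Part (d) with $p=O(1/\log^2n)$ contains the main theorem of [ABH10]. It keeps $k=O(\log^2n)$, and extends the theorem to every fixed $d\ge2$ and every constant bound on $p_s$ below the optimal value $\frac12-\frac1{2\sqrt d}$. Parts (a) and (c) lie outside the range of [GZ19]. Part (a) does not contradict the usual logarithmic lower bound, because there the leaves are much longer than the root.

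Our second theorem shows that the constant $1$ in the condition $d\rho^2>1$ cannot be lowered.

**Theorem 1.3** *Suppose that the parameters of an edge depend only on its depth, and that $p_i,p_d\le1-\eta$ and $d\rho^2\le1-\eta$ on every edge. Let $\mu$ be the expected length of a leaf, and label the leaves uniformly at random. Then any procedure, even one that knows the parameters, outputs the tree with probability at most*
$$C(d,\eta)\,\frac{\log(2+\mu)}{\log n}.$$

**Corollary 1.4** *Let all edges have the same constant parameters, with $p_s>0$ and $p_i\le p_d<1$. If*
$$d\,(1-2p_s)^2(1-p_d)^2>1+p_i-p_d,$$
*then leaves of expected length $O(\log^4n)$ suffice for reconstruction with high probability. If the reverse strict inequality holds, then success probability $1/2$ requires leaves of expected length $n^{\Omega(1)}$.*

This follows from Corollary 1.2(b) and Theorem 1.3, since here $\mu_v\ge\mu$ at every node. We do not treat the case $d\rho^2=1$, and we do not claim that the powers of the logarithms are optimal. When $p_i-p_d$ is a positive constant, the leaves are polynomially long for every $k$, so Theorem 1.3 does not determine the threshold for a short *root* in that case.

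## 2 Preliminaries

Logarithms are natural. The letter $C$ denotes constants which may change from line to line and which do not depend on $n,k,\lambda$ or $c$. Node $v$ has parent $v^-$ and holds a string $x_v$ of length $L_v$. We write $\rho_{uv}$ and $\theta_{uv}$ for the products of $\rho$ and $\theta$ along the path from $u$ to $v$.

Assumption (1) gives $\rho_v\le1-\eta$ and $1/d\le s_v\le m_v\le2$. We also use
$$t_j\ge\max(\lambda,2j),\qquad t_{j+1}\le3t_j,\qquad\sum_{j\ge0}1/t_j\le3. \tag{3}$$
The length $L_v$ is *admissible* if it lies in $[\mu_v/2,2\mu_v]$. A node is *typical* if all lengths in its subtree, including its own, are admissible.

The *history* is the record of all insertion and deletion events, without the letters. Given the history, every $x_v$ is uniform. Moreover, every letter is a product of independent signs with nonnegative means, namely the letter at its origin and the later flips. Hence:

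**Positivity.** Given the history, every product of letters has nonnegative expectation.

Besides the inequalities of Hoeffding and Fano, we use two standard results.

*Freedman's inequality* [Fre75]. A martingale $M$ which starts at $0$, has increments bounded by $b$, and has total conditional variance at most $v$, satisfies $\Pr(|M|\ge y)\le2\exp(-y^2/(2v+by))$.

*Two-function hypercontractivity* [OD14, Chapters 9–10]. If $(x_i,y_i)$ are independent pairs of uniform signs with correlation $\theta\in[0,1]$, then $\mathbb E f(x)g(y)\le\|f\|_{1+\theta}\|g\|_{1+\theta}$.

**Lemma 2.1** *Let $z\ne z'$ have the same depth, and let $E,E'$ be events determined by the process in their respective subtrees. Given the history on all edges outside these subtrees,*
$$\Pr(E\cap E')\le\big(\Pr(E\mid L_z)\Pr(E'\mid L_{z'})\big)^{1/(1+\theta_{zz'})}.$$

**Proof:** Under the conditioning, some sites of $x_z$ are paired with sites of $x_{z'}$, with correlation $\theta_{zz'}$. These pairs and the unpaired letters are all independent. Let $f$ and $g$ be the conditional probabilities of $E$ and $E'$ given the paired letters of $x_z$ and of $x_{z'}$ respectively. Then $\Pr(E\cap E')=\mathbb Efg$. Apply hypercontractivity, and use $0\le f,g\le1$. ∎

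## 3 Overview of Techniques

**Windows.** We address the sites of a leaf by their relative position in $(0,1]$, so no knowledge of the growth rates is needed. The letters in a short interval of relative positions, summed and normalized, serve as one sample. After conditioning on suitable counts, different windows are exactly independent. Their covariances equal $\rho_{\ell\ell'}$ up to a small *multiplicative* error, even for distant leaves.

**Learning the weights.** To estimate an ancestor we add the estimators of its descendants $h$ levels down, after scaling each to variance about $1$. Each scaling needs fresh samples. Making all of them reliable would cost $\log n$ samples per level.

Instead we let some estimators fail, and call their nodes red. If its descendants are scaled correctly, a node turns red only when two of them are red. By Lemma 2.1, two events of probability $q$ in different subtrees occur together with probability at most $q^\beta$, where $\beta>1$. So the number of samples can decrease geometrically, down to a constant, as we move away from the level being reconstructed. Deeper levels use narrower windows, and this is why a short root suffices when the strings grow.

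**The lower bound.** Revealing the alignment would lose too much. An aligned site is broadcast on a percolated tree with Kesten–Stigum parameter $d\theta^2s$, which exceeds $d\rho^2$ whenever $p_i,\theta>0$. We keep the alignment hidden and run each edge backwards. This discards the inserted letters, adds noise, and fills the deleted positions with random letters. The three steps contract information by about $s/m$, $\theta^2$ and $s$, and the product of these is $\rho^2$.

Sections 4–7 prove Theorem 1.1. Section 8, which is independent of them, proves Theorem 1.3.

## 4 Pieces and Windows

Fix a node $a$ and an integer $Q$. Cut $x_a$ into $Q$ *pieces*, the $q$th of which ends at position $\lfloor qL_a/Q\rfloor$. Below $a$, a surviving site stays in its piece, and an inserted site joins the piece of the site that produced it. Pieces are therefore intervals at every descendant.

Let $L_{v,q}$ be the length of piece $q$ at $v$, and let $N_{v,q}=L_{v,1}+\dots+L_{v,q}$. Let $K_{v,q}$ be the number of sites of piece $q$ which survive the edge into $v$. We call the numbers $L_{v,q},K_{v,q}$ the *counts*, and put
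$$r_{v,q}=\theta_vK_{v,q}\big/\sqrt{L_{v^-,q}L_{v,q}}.$$
We say that $a$ is *$(Q,\epsilon)$-regular* if all $v\succeq a$ and all $q$ satisfy
$$\Big|\frac{N_{v,q}}{L_v}-\frac qQ\Big|\le\frac\epsilon Q,\qquad\Big|\log\prod_{a\prec w\preceq v}\frac{r_{w,q}}{\rho_w}\Big|\le\epsilon,\qquad\Big|\frac{L_v}{\mu_v}-\frac{L_a}{\mu_a}\Big|\le\epsilon. \tag{4}$$
This event is determined by the counts.

**Lemma 4.1** *Fix $\epsilon\in(0,1/10)$ and $A_0,K_0\ge1$, and let $c$ in (2) be small enough. Let $t=t_{|a|}$ and $Q\le K_0t$. Given any admissible value of $L_a$, the node $a$ is $(Q,\epsilon)$-regular with probability at least $1-e^{-A_0t}$.*

**Proof:** Let $\epsilon'=\epsilon/100$ and $\nu=L_a/\mu_a\in[1/2,2]$. By (2) we may assume that $Q/\mu_a\le\epsilon'$. Along each path down from $a$, consider the $2Q$ processes
$$Z_{v,q}=Q\Big(\frac{N_{v,q}}{\mu_v}-\frac{N_{a,q}}{\mu_a}\Big),\qquad Z'_{v,q}=\prod_{a\prec w\preceq v}\frac{K_{w,q}}{s_wL_{w^-,q}}-1.$$
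If all of them are at most $\epsilon'$ in absolute value at $v$, then
$$N_{v,q}/\mu_v=(q\nu\pm2\epsilon')/Q,\qquad L_{v,q}/\mu_v=(\nu\pm4\epsilon')/Q. \tag{5}$$
This implies (4) at $v$, because
$$\prod_{a\prec w\preceq v}\frac{r_{w,q}}{\rho_w}=(1+Z'_{v,q})\sqrt{\frac{L_{a,q}/\mu_a}{L_{v,q}/\mu_v}}.$$

On each path, stop all the processes at the first node where one of them exceeds $\epsilon'$ in absolute value. The stopped processes are martingales. By (5), a step into a node $w$ is a sum of at most $C\mu_w$ conditionally independent centered terms, one for each relevant site of the parent. Each term is bounded by $CQ/\mu_w$ and has variance at most $p_w(CQ/\mu_w)^2$. We reveal the terms one at a time.

For $T=t,2t,4t,\dots$, group together the depths $j$ with $T\le t_j<2T$. By (2), within one group the increments are at most $Cct/T^2$, and the total variance along a path is at most $Cct^2/T^3$. Freedman's inequality bounds the probability that a process moves by more than $\epsilon't/(2T)$, between the start of the group and a given node in it, by $2e^{-T/(Cc)}$.

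By (3), the group contains at most $2d^T$ nodes. Take a union bound over these nodes, the $2Q$ processes and all $T$. For small $c$ the total is at most $e^{-A_0t}$. Outside this event the movements add up to less than $\epsilon'$, so no process is ever stopped. ∎

Given the counts, the pieces evolve independently. On every edge, the survivors of a piece form a uniformly random subset of the prescribed size.

**Lemma 4.2** *Condition on the counts, and fix a piece $q$ which is nowhere empty. Let $X_v$ be the sum of its letters at $v$, divided by $\sqrt{L_{v,q}}$. Let $r_{uv}$ be the product of the $r_{w,q}$ along the path from $u$ to $v$. Then $\mathbb EX_uX_v=r_{uv}$. Moreover, every nonnegative combination $Y$ of the $X_\ell$ at the leaves satisfies $\mathbb EY^4\le9(\mathbb EY^2)^2$.*

**Proof:** Given the parent's letters, the sum at a child is a noisy sum over a uniform subset, plus fresh signs. Its law depends only on the parent's sum. So $(X_v)$ is a Markov field on the tree, and $\mathbb E[X_v\mid X_{v^-}]=r_{v,q}X_{v^-}$.

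Given the history and $X_v$, every letter of the piece at $v$ has mean $X_v/\sqrt{L_{v,q}}$. Hence also $\mathbb E[X_{v^-}\mid X_v]=r_{v,q}X_v$. Since $\mathbb EX_v^2=1$, the covariance formula follows.

Any four leaves, with repetitions allowed, can be ordered so that for some nodes $y,y'$ the five paths $\ell_1y$, $\ell_2y$, $yy'$, $y'\ell_3$, $y'\ell_4$ are edge-disjoint. By the Markov property and $\mathbb EX_y^4,\mathbb EX_{y'}^4\le3$,
$$\mathbb EX_{\ell_1}X_{\ell_2}X_{\ell_3}X_{\ell_4}=r_{\ell_1\ell_2}r_{\ell_3\ell_4}\,\mathbb EX_y^2X_{y'}^2\le3r_{\ell_1\ell_2}r_{\ell_3\ell_4}.$$
Bound the right side by three times the sum over all three pairings, and expand $Y^4$. ∎

A *window* of width $\omega$ is an interval $J=(y,y+\omega]\subseteq(0,1]$. For a leaf $\ell$ and a nonnegative weight vector $\alpha$ on the leaves, define
$$U_\ell(J)=\frac1{\sqrt{\omega L_\ell}}\sum_{i:\,i/L_\ell\in J}x_\ell(i),\qquad Y(\alpha,J)=\sum_\ell\alpha_\ell U_\ell(J),\qquad V(\alpha)=\sum_{\ell,\ell'}\alpha_\ell\alpha_{\ell'}\rho_{\ell\ell'}.$$
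An empty leaf has $U_\ell=0$.

**Lemma 4.3** *For every $\epsilon_1\in(0,1/20]$ there are $\epsilon\in(0,1/10)$ and an integer $R\ge4$ such that the following holds. Let $1/\omega$ be an integer, and condition on counts for which $a$ is $(R/\omega,\epsilon)$-regular. Let $J_1,\dots,J_b$ be windows of width $\omega$ at mutual distances at least $\omega$. Consider only the leaves below $a$.*

1. *The vectors $(U_\ell(J_i))_\ell$, for $i\le b$, are symmetric and independent. They are jointly independent of the letters whose relative positions are at distance at least $\omega$ from all the $J_i$.*
2. *$\mathbb EU_\ell(J_i)U_{\ell'}(J_i)=(1\pm\epsilon_1)\rho_{\ell\ell'}$ for all $\ell,\ell'$.*
3. *$\mathbb EY(\alpha,J_i)^4\le10V(\alpha)^2$ for every fixed $\alpha\ge0$.*

**Proof:** Let $Q=R/\omega$. By (4), at every leaf the relative positions of piece $q$ lie in $I_q=((q-2)/Q,(q+1)/Q]$. Call $q$ *inner* for a window $J$ if $I_q\subseteq J$, and *outer* if $I_q$ meets $J$. There are at least $R-3$ inner pieces and at most $R+3$ outer pieces.

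The interval $I_q$ is shorter than $\omega$, so it cannot meet two sets at distance $\omega$. Part 1 follows from the independence and sign symmetry of the pieces.

By positivity, the moments in parts 2 and 3 can only decrease if we keep just the inner pieces. They can only increase if we include all outer pieces in full. By (4), a full piece contributes $\sqrt{(1\pm2\epsilon)/R}\,X_\ell$ to $U_\ell$, and $r_{\ell\ell'}=e^{\pm4\epsilon}\rho_{\ell\ell'}$. Lemma 4.2 now gives part 2, for large $R$ and small $\epsilon$.

The inequality $\mathbb EY^4\le9(\mathbb EY^2)^2$ is preserved under sums of independent centered variables. Summing over the outer pieces gives $\mathbb EY(\alpha,J_i)^4\le9(1+\epsilon_1)^2V(\alpha)^2$, which proves part 3. ∎

## 5 The Algorithm

We choose the constants in the following order.

- Let $h$ be an integer with $(1+\eta)^h\ge17$. Put $\Delta=d^h$, $\beta=2/(2-\eta)\in(1,2)$ and $A=4+\log d$. Choose $G\ge6$ with $e^{(\beta-1)G}\ge2\Delta^2$.
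- Put $\kappa=\eta/(4d^2\Delta^2)$, $\tau=\kappa/60$, $\Lambda=\lceil24/\tau\rceil$ and $b=6A\Lambda^4/\tau^2$.
- Choose an integer $h'$ such that $\theta_*=(1-\eta)^{2h'}$ satisfies $2\theta_*\le\tau$ and $8b\theta_*\log(2\Lambda^2+1)\le A$.
- Take $\epsilon$ and $R$ from Lemma 4.3 with $\epsilon_1=\tau/2$.

The algorithm runs in rounds $j=D,\dots,1$. Round $j$ receives the subtrees rooted at depth $j$ and groups them into sets of siblings. It has *stages* $i=0,\dots,I$, where $I=\lfloor(D-j)/h\rfloor$, and stage $i$ concerns the nodes of depth $j_i=j+ih$. Put
$$g_i=G+At_j\beta^{-i},\qquad\omega_i=1/\lceil Bt_{j_i}\rceil.$$

*Batch* $i$ consists of $1000\lceil17g_i\rceil$ windows of width $\omega_i$. The *test batch* consists of $\lceil bt_j\rceil$ windows of width $\omega_0$. From left to right we place the test batch and then batches $0,1,\dots,I$, and we follow each window by a gap of its own width. By (3),
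$$\sum_ig_i/t_{j_i}\le3G+A\beta/(\beta-1),$$
so everything fits in $(0,1]$ for a large enough constant $B$.

Finally, take $c$ from Lemma 4.1 with $K_0=3^{h'}R(B+1)$ and $A_0=3^{h'+1}(G+A)$.

Let $\psi(y)$ be $y$ clipped to $[-\Lambda,\Lambda]$ and then rounded toward zero to a multiple of $1/\Lambda$.

**Algorithm 1: Round $j$**

1. For $i=I,\dots,0$ and for each node $z$ of depth $j_i$:
   - (a) If $i=I$, let $\tilde\alpha_z$ be the indicator of the leaf of smallest label below $z$. Otherwise let $\tilde\alpha_z=\sum_y\alpha_y$, where $y$ ranges over the $\Delta$ descendants of $z$ at depth $j_{i+1}$.
   - (b) Split batch $i$ into groups of $1000$ windows. Average $Y(\tilde\alpha_z,J)^2$ over each group, and let $\hat V$ be a median of the averages.
   - (c) Set $\alpha_z=\tilde\alpha_z/\sqrt{\hat V}$, or $\alpha_z=\tilde\alpha_z$ if $\hat V=0$.
2. For distinct $u,v$ of depth $j$, let $\hat\Gamma(u,v)$ be the average of $\psi(Y(\alpha_u,J))\,\psi(Y(\alpha_v,J))$ over the test batch.
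3. Declare $u,v$ siblings unless two further nodes $u',v'$ of depth $j$ satisfy
$$\hat\Gamma(u,u')\hat\Gamma(v,v')-\hat\Gamma(u,v)\hat\Gamma(u',v')>\kappa/2.$$

If the declared relation is not a partition into sets of size $d$, the algorithm reports failure. The number of operations is polynomial.

A round passes only the topology to the next round, and all weights are recomputed. It therefore suffices to analyze each round with the true subtrees as input, and then take a union bound. We do so from now on.

## 6 Red Nodes Are Rare

Fix a round $j$. For a node $z$ belonging to one of its stages, define the *signal*
$$\sigma_z=\sum_\ell\alpha_z(\ell)\rho_{z\ell}.$$
Since $\rho_{\ell\ell'}\ge\rho_{z\ell}\rho_{z\ell'}$, we have $\sigma_z^2\le V(\alpha_z)$. For distinct $z,z'$ of the same stage,
$$\sum_{\ell,\ell'}\alpha_z(\ell)\alpha_{z'}(\ell')\rho_{\ell\ell'}=\sigma_z\sigma_{z'}\rho_{zz'}. \tag{6}$$
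Call $z$ *misscaled* if $V(\alpha_z)\notin[1/2,2]$, and *red* if $\sigma_z^2<V(\alpha_z)/\Delta$. Being red does not depend on the scaling in step 1(c).

**Lemma 6.1** *No node of stage $I$ is red. A node $z$ of stage $i<I$ is not red if, among its $\Delta$ descendants of stage $i+1$, none is misscaled and at most one is red.*

**Proof:** At stage $I$ the chosen leaf $\ell$ is fewer than $h$ levels below $z$, so $\rho_{z\ell}^2\ge1/\Delta$.

For $i<I$, let $S=\sum_y\sigma_y$, summed over the $\Delta$ descendants. At least $\Delta-1$ of the terms are at least $(2\Delta)^{-1/2}$, so $S^2\ge\Delta/8$. By (6),
$$V(\tilde\alpha_z)\le2\Delta+S^2\le17S^2.$$
By (1), the square of the signal of $\tilde\alpha_z$ is at least $(1+\eta)^hS^2/\Delta\ge17S^2/\Delta$. ∎

**Lemma 6.2** *For every node $z$ of stage $i$ and every value of $L_z$,*
$$\Pr(z\text{ is typical and misscaled}\mid L_z)\le e^{-\beta g_i},\qquad\Pr(z\text{ is typical and red}\mid L_z)\le e^{-g_i}.$$

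**Proof:** We may assume that $L_z$ is admissible. By Lemma 4.1, the node $z$ is $(R/\omega_i,\epsilon)$-regular except with probability $e^{-A_0t_{j_i}}\le e^{-3g_i}$. Condition on regular counts and on the letters in the batches after batch $i$. This fixes $\tilde\alpha_z$, and we put $V=V(\tilde\alpha_z)$.

By Lemma 4.3, the variables $Y(\tilde\alpha_z,J)^2$ for $J$ in batch $i$ are independent. They have mean $(1\pm1/20)V$ and variance at most $10V^2$. By Chebyshev's inequality, each group average lies in $[3V/4,5V/4]$ with probability at least $3/4$. By Hoeffding's inequality, so does the median, except with probability $e^{-17g_i/8}$. Since $g_i\ge6$, we have $e^{-3g_i}+e^{-17g_i/8}\le e^{-2g_i}$, and the first bound follows.

We prove the second bound by downward induction on $i$. The case $i=I$ is Lemma 6.1. Suppose $i<I$ and $z$ is typical and red. Then all its descendants of stage $i+1$ are typical, and either one of them is misscaled or two of them, say $y$ and $y'$, are red.

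Being typical and red is an event determined by the subtree of the node in question, and $\theta_{yy'}\le1-\eta$. By Lemma 2.1 and the induction hypothesis, a given pair $y,y'$ has probability at most $e^{-\beta g_{i+1}}$. The total is at most
$$(\Delta+\Delta^2)e^{-\beta g_{i+1}}\le2\Delta^2e^{-(\beta-1)G}e^{-g_i}\le e^{-g_i}.\qquad∎$$

## 7 Finding Siblings

Write $t=t_j$. Call a node of depth $j$ *good* if it is neither red nor misscaled. A good node has $1/(2\Delta)\le\sigma_u^2\le2$. Put $\Gamma(u,v)=\sigma_u\sigma_v\rho_{uv}$.

**Lemma 7.1** *Let $u\ne v$ have depth $j$. The probability that the root is typical, $u$ and $v$ are good, and $|\hat\Gamma(u,v)-\Gamma(u,v)|>3\tau$, is at most $2e^{-At}$.*

**Proof:** *Near pairs.* Suppose that $u$ and $v$ have a common ancestor $a$ of depth $\max(j-h',0)$. By (3), $t\le3^{h'}t_{|a|}$. So, given an admissible $L_a$, Lemma 4.1 shows that $a$ is $(R/\omega_0,\epsilon)$-regular except with probability $e^{-3At}$.

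Condition on regular counts and on the letters in batches $0,\dots,I$. This fixes $\alpha_u$ and $\alpha_v$, and we may assume that both nodes are good. For a test window $J$, write $Y_u=Y(\alpha_u,J)$ and $Y_v=Y(\alpha_v,J)$. Lemma 4.3 and (6) give
$$|\mathbb EY_uY_v-\Gamma(u,v)|\le\tau,\qquad\|Y_u\|_2\le3/2,\qquad\mathbb EY_u^4\le40,$$
and the same bounds hold for $Y_v$.

We have $|\psi(y)|\le|y|$ and $|y-\psi(y)|\le(1+y^2)/\Lambda$. Hence $\|Y_u-\psi(Y_u)\|_2\le8/\Lambda$, and applying $\psi$ changes $\mathbb EY_uY_v$ by at most $24/\Lambda\le\tau$. The test windows are independent. By Hoeffding's inequality, $\hat\Gamma(u,v)$ is within $\tau$ of its mean except with probability $2e^{-bt\tau^2/(2\Lambda^4)}=2e^{-3At}$. The total failure probability is at most $3e^{-3At}\le2e^{-At}$.

*Far pairs.* Otherwise $\theta:=\theta_{uv}\le\theta_*$, so $\Gamma(u,v)\le\tau$ for good nodes. It is enough to bound the probability that $|\hat\Gamma(u,v)|>\tau$. Condition on the history outside the two subtrees, with $L_u$ admissible.

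Let $\xi_u$ be the vector of the values $\psi(Y(\alpha_u,J))$ over the test batch, and let $P_u$ be its law given $L_u$. Define $\xi_v$ and $P_v$ likewise. Let $\mathcal E$ be the set of pairs of values for which $|\hat\Gamma|>\tau$.

Given $(R/\omega_0,\epsilon)$-regular counts at $u$ and the letters in batches $0,\dots,I$, the coordinates of $\xi_u$ are independent and symmetric. Lemma 4.1 and Hoeffding's inequality therefore give $(P_u\otimes P_v)(\mathcal E)\le3e^{-3At}$.

Also $|\mathcal E|\le(2\Lambda^2+1)^{4bt}$, so $|\mathcal E|^\theta\le e^{At/2}$. By Lemma 2.1 and Hölder's inequality,
$$\Pr\big((\xi_u,\xi_v)\in\mathcal E\big)\le\sum_{(\xi,\xi')\in\mathcal E}\big(P_u(\xi)P_v(\xi')\big)^{\frac1{1+\theta}}\le|\mathcal E|^{\frac\theta{1+\theta}}\big(3e^{-3At}\big)^{\frac1{1+\theta}}\le2e^{-At}.\qquad∎$$

**Lemma 7.2** *If all nodes of depth $j$ are good and all estimates $\hat\Gamma$ are within $3\tau$ of $\Gamma$, then step 3 is correct.*

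**Proof:** Let $F=\Gamma(u,u')\Gamma(v,v')-\Gamma(u,v)\Gamma(u',v')$. Since $\Gamma\le2$, the quantity tested in step 3 is within $26\tau<\kappa/2$ of $F$.

If $u,v$ are siblings with parent $y$, then $\rho_{yu'}\rho_{yv'}\le\rho_{u'v'}$. Hence $F\le0$ for all $u',v'$.

If they have different parents $y$ and $y'$, take $u'$ to be a sibling of $u$ and $v'$ a sibling of $v$. Then
$$F=\sigma_u\sigma_{u'}\sigma_v\sigma_{v'}\,\rho_{uu'}\rho_{vv'}\,(1-\rho_{yy'}^2)\ge\frac1{4\Delta^2}\cdot\frac1{d^2}\cdot\eta=\kappa.\qquad∎$$

**Proof of Theorem 1.1:** By Lemma 4.1 with $Q=1$, the root is typical except with probability $e^{-A_0\lambda}\le e^{-\lambda}/2$. We have $g_0\ge At_j$. So by Lemmas 6.2, 7.1 and 7.2, the probability that the root is typical and round $j$ errs is at most $4d^{2j}e^{-At_j}$.

By (3), $At_j\ge\lambda+2(A-1)j$. The last bound is therefore at most $4e^{-\lambda-6j}$, and its sum over $j\ge1$ is less than $e^{-\lambda}/2$. ∎

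## 8 The Threshold Is Exact

We no longer assume (1) or (2). For a random string $x\in\{\pm1\}^L$, let
$$\operatorname{Def}(x)=L\log2-H(x)$$
be its relative entropy with respect to the uniform law. We define $\operatorname{Def}(x\mid W)$ in the same way from $H(x\mid W)$. We write $x_S$ for the restriction of $x$ to a set $S$ of positions.

Bounding information on a tree through the contraction of the reversed channel is a known method [FK09, GP20]. The work here is to find that contraction for indels.

### 8.1 Filling in random letters

A sign with mean $y$ has $\operatorname{Def}$ equal to $\phi(y)=\sum_{i\ge1}y^{2i}/(2i(2i-1))$. The function $\phi$ is the Legendre transform of $\log\cosh$.

The next lemma is an instance of the standard tensorization of strong data processing [AGKN13]. Its second part is closely related to the hypercontractivity of the erasure channel studied by Nair and Wang [NW16]. We include the proof.

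**Lemma 8.1** *(a) If $x$ is obtained from $z\in\{\pm1\}^L$ by independent flips of probability $(1-\theta)/2$, then $\operatorname{Def}(x)\le\theta^2\operatorname{Def}(z)$.*

*(b) Let $r\in[1/2,1)$, and let $\pi_r$ give masses $r/2,\,1-r,\,r/2$ to $-1,0,1$. If $x$ is obtained from $z\in\{-1,0,1\}^L$ by replacing the zeros with independent uniform signs, then $\operatorname{Def}(x)\le r\,\mathrm{KL}(z\,\|\,\pi_r^{\otimes L})$.*

**Proof:** For $L=1$, part (a) is the inequality $\phi(\theta y)\le\theta^2\phi(y)$, which is clear from the series. For part (b) we claim that
$$r\log(1-r+r\cosh y)\le\log\cosh(ry).$$
Both sides are even in $y$ and vanish at $0$. For $y\ge0$, the inequality between their derivatives rearranges to $r\sinh((1-r)y)\le(1-r)\sinh(ry)$. This holds because $1-r\le r$ and $\sinh(u)/u$ is increasing. By the variational formula for relative entropy,
$$r\,\mathrm{KL}(z\|\pi_r)\ge\sup_y\big(ry\,\mathbb Ez-\log\cosh(ry)\big)=\phi(\mathbb Ez)=\operatorname{Def}(x).$$

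For general $L$, both channels satisfy
$$\operatorname{Def}(x)=\sum_i\operatorname{Def}(x_i\mid x_{<i})\le\sum_i\operatorname{Def}(x_i\mid z_{<i}).$$
Apply the one-letter bound given $z_{<i}$, and use the chain rule for $z$. ∎

**Lemma 8.2** *Let $S$ be a uniform $K$-subset of $[L]$, where $1\le K\le L$. Let $x_S$ have any law, which may depend on $S$. Suppose that, given $(S,x_S)$, the other letters of $x$ are independent and uniform. Then*
$$\operatorname{Def}(x)\le\frac KL\operatorname{Def}(x_S\mid S)+2\log(L+1).$$

**Proof:** By adding uniformly random new elements, independently of $x$, build a chain $S=S_0\subset\dots\subset S_f=[L]$ with $|S_{i+1}|=\min(2|S_i|,L)$. Put $r_i=|S_i|/|S_{i+1}|\ge1/2$ and $F_i=\operatorname{Def}(x_{S_i}\mid S_i)$.

Condition on $S_{i+1}$. Let $z$, indexed by $S_{i+1}$, equal $x$ on $S_i$ and $0$ elsewhere. Then $x_{S_{i+1}}$ is obtained from $z$ as in Lemma 8.1(b). The support of $z$ is a uniform subset of size $|S_i|$. So the relative entropy of $z$ with respect to the product of copies of $\pi_{r_i}$, averaged over $S_{i+1}$, equals
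$$-\log\Pr\big(\mathrm{Bin}(|S_{i+1}|,r_i)=|S_i|\big)+\operatorname{Def}(x_{S_i}\mid S_i,S_{i+1}).$$
The first term is at most $\log(L+1)$, since $|S_i|$ is the mode of this binomial. The second term equals $F_i$. Thus $F_{i+1}\le r_i(F_i+\log(L+1))$. Iterate, and use $\sum_{i<f}|S_i|/L\le2$. ∎

### 8.2 One edge

Each of the $L$ parent sites has one of four *types*. It yields nothing, itself only, a new site only, or both. Let $e_0,e_1,e_2,e_3$ be the numbers of sites of these types, and condition on them. The *arrangement* of the types is then uniform.

There are $K=e_1+e_3$ survivors, and the child has length $L'=e_1+e_2+2e_3$. Let $S\subseteq[L]$ and $S'\subseteq[L']$ be the positions of the survivors in the parent and in the child. The set $S$ is a uniform $K$-subset. The set $S'$ need not be uniform, but its marginals are nearly constant.

**Lemma 8.3** *If $e_1\ge1$, then $\sum_{i=1}^{L'}\big(\Pr(i\in S')-K/L'\big)_+\le4L/e_1$.*

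**Proof:** The child is a uniform tiling of $[L']$ by $a=e_1+e_2$ single sites and $e=e_3$ dominoes. Each domino is a survivor followed by a new site. For $0\le i\le L'$, let $q_i(e)$ be the probability that one domino covers $i$ and $i+1$, so that $q_0=q_{L'}=0$.

There are $\binom{a+e}e$ tilings. Removing the domino at $i,i+1$ shows that
$$q_i(e)=\frac e{a+e}\big(1-q_{i-1}(e-1)\big)\qquad(e\ge1,\ 0<i<L').$$
Let $\gamma=e_3/(a+e_3)$ and $\delta_i=\min(i,L'-i)$. Each use of the recursion lowers $\delta_i$ by one and multiplies differences by a factor of at most $\gamma$. Hence $|q_i-q_*|\le\gamma^{\delta_i}$, where $q_*$ is the value at $\lfloor L'/2\rfloor$.

Now
$$\Pr(i\in S')=q_i+\frac{e_1}a(1-q_i-q_{i-1}).$$
This differs from a number that does not depend on $i$ by at most $\gamma^{\delta_i}+\gamma^{\delta_{i-1}}$. These errors sum to at most $4/(1-\gamma)\le4L/e_1$.

The average of $\Pr(i\in S')$ over $i$ is $K/L'$. The sum in the lemma is therefore half the $\ell_1$ distance of these probabilities from their average. That is at most their $\ell_1$ distance from any constant. ∎

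When the parent string $x$ is uniform, the child string $y$ is uniform and independent of the arrangement. The conditional law of $x$ given $y$ is thus the following *reverse channel*: draw a uniform arrangement, copy $y_{S'}$ to $x_S$ with independent flips, and fill the rest of $x$ with uniform signs.

**Lemma 8.4** *Let $e_1\ge1$ and $\hat\rho^2=\theta^2K^2/(LL')$. For every law of $y$, the output $x$ of the reverse channel satisfies*
$$\operatorname{Def}(x)\le\hat\rho^2\operatorname{Def}(y)+2\log(L+1)+4L/e_1.$$

**Proof:** Conditioning on the whole arrangement can only increase $\operatorname{Def}$. So Lemma 8.1(a) gives
$$\operatorname{Def}(x_S\mid S)\le\theta^2\operatorname{Def}(y_{S'}\mid S').$$
Next we argue as in the proof of Shearer's inequality [CGFS86]. The numbers $f_i=\operatorname{Def}(y_i\mid y_{<i})$ lie in $[0,\log2]$ and sum to $\operatorname{Def}(y)$. Every fixed set $T$ satisfies $\operatorname{Def}(y_T)\le\sum_{i\in T}f_i$. Since $S'$ is independent of $y$, Lemma 8.3 gives
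$$\operatorname{Def}(y_{S'}\mid S')\le\sum_i\Pr(i\in S')f_i\le\frac K{L'}\operatorname{Def}(y)+\frac{4L}{e_1}.$$
Combine these two bounds with Lemma 8.2. ∎

### 8.3 The whole tree

Assume the hypotheses of Theorem 1.3. Let $O_v$ be the list of leaf strings below $v$, in their order in the tree. Put $\xi=\log(2+\mu)$ and $h=\lceil2\xi/\eta\rceil$.

**Lemma 8.5** *If $v$ has height $h$, then $I(x_v;O_v)\le C\xi$.*

**Proof:** Let $\mathcal N$ record the numbers $e_0,\dots,e_3$ on all edges. Let $I_u$ be the mutual information between $x_u$ and $O_u$ given the value of $\mathcal N$, so that $I_u$ is a function of $\mathcal N$. Given $\mathcal N$, the string $x_u$ is uniform, and the lists $O_w$ of the children $w$ of $u$ are independent given $x_u$. So $I_u$ is at most the sum, over these children, of the information between $x_u$ and $O_w$.

Call the edge from $u$ to $w$ *tame* if
$$L_u\ge1,\qquad e_1\ge\eta^2L_u/2,\qquad\hat\rho^2\le(1-\eta/2)/d.$$
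On a tame edge, apply Lemma 8.4 to the law of $x_w$ given $O_w$, and average over $O_w$. This bounds the contribution of $w$ by
$$\frac{1-\eta/2}d\,I_w+2\log(L_u+1)+8/\eta^2.$$

On any other edge the contribution is at most $L_u\log2$. Given $L_u$, the ratios $e_1/L_u$, $K/L_u$ and $L'/L_u$ have means $s(1-p_i)\ge\eta^2$, $s$ and $m\ge\eta$. By Hoeffding's inequality, the edge fails to be tame with probability at most $Ce^{-L_u/C}$. The expected contribution of this case is therefore at most $C$.

Let $\iota_i=\mathbb EI_u$ for a node $u$ of height $i$. Such a node has $\mathbb EL_u\le\mu\eta^{-i}$. Thus $\iota_0=\mu\log2$, and Jensen's inequality gives
$$\iota_i\le(1-\eta/2)\,\iota_{i-1}+C(\xi+i).$$
It follows that $\iota_h\le\mu e^{-\eta h/2}+C(\xi+h)\le C\xi$.

Finally, $x_v$ is independent of $\mathcal N$ given $L_v$. Hence
$$I(x_v;O_v)\le H(L_v)+I(x_v;O_v\mid L_v)\le H(L_v)+\iota_h,$$
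and $H(L_v)\le1+\log(1+\mathbb EL_v)\le C\xi$. ∎

**Proof of Theorem 1.3:** If $h>D/2$, or if $n$ is below a constant, the claimed bound exceeds $1$ for a suitable constant. Otherwise there are $N=d^{D-h}\ge\sqrt n$ nodes of height $h$.

Reveal to the procedure the $N$ labelled subtrees rooted at these nodes, in a uniformly random order. What remains unknown is a uniform bijection $\pi$ from $[N]$ to the nodes of height $h$. The data are $O=(O_{\pi(1)},\dots,O_{\pi(N)})$.

The lists $O_v$ are identically distributed, and they are independent given the strings at height $h$. Therefore
$$I(\pi;O)\le\sum_vH(O_v)-H\big((O_v)_v\big)\le\sum_v\big(H(O_v)-H(O_v\mid x_v)\big)\le CN\xi.$$

The tree determines the partition of $[N]$ into sets of siblings. This partition is a function of $\pi$, and it is uniform over
$$M=\frac{N!}{(d!)^{N/d}\,(N/d)!}$$
possibilities. For large $n$ we have $\log M\ge\frac14N\log N\ge\frac18N\log n$. By Fano's inequality, the success probability is at most
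$$\frac{I(\pi;O)+\log2}{\log M}\le\frac{C\xi}{\log n}.\qquad∎$$
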